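# Exact generalized gradients of the optimal value of a linear program with respect to a block of matrix coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear program with finite optimal value in which an arbitrary rectangular block of matrix coefficients varies. We give a necessary and sufficient condition for the optimal value to be locally Lipschitz. When it holds, we compute the Lipschitz modulus and the Clarke generalized gradient exactly. This extends the theorem of De Wolf and Smeers (2021), which concerns the whole matrix and whose formula can fail for a block. When the whole matrix of a standard form program varies and the optimal value is finite and nonzero, we also determine the limiting gradients and both limiting subdifferentials, with no Lipschitz or boundedness assumption.

*Keywords:* Linear programming; Parametric linear programming; Generalized gradient; Limiting subdifferential

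## 1. Introduction

In most linear programming models, only part of the constraint matrix is uncertain or subject to a decision. Slack columns, bounds and balance equations are fixed. We study how the optimal value responds to the remaining coefficients when the primal or dual solution is not unique.

De Wolf and Smeers (2021) let every coefficient of a standard form matrix vary. Assuming that the optimal value is finite and Lipschitz near the nominal matrix, they express its Clarke generalized gradient as the convex hull of the matrices $-ux^T$, where $x$ and $u$ range over the primal and dual optimal solutions. When some coefficients are fixed, this formula yields only an outer estimate. The estimate can be strict even for a program in inequality form in which only the slack columns are fixed.

Our main result, Theorem 5.1, applies to every block and every linear program with finite optimal value. It decides whether the optimal value is locally Lipschitz and, if so, gives the generalized gradient. One projects the two optimal sets onto the columns and rows of the block and looks at them from the origin. The generalized gradient is generated by pairing the *near* side of each set with the *far* side of the other.

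Theorem 5.2 concerns the whole matrix and a finite nonzero optimal value. It identifies which matrices $-ux^T$ are limits of gradients, of subgradients and of supergradients. It does not require the optimal value to be Lipschitz, or even finite at neighboring matrices.

Section 2 reviews earlier work, and Section 3 collects definitions. Section 4 gives first-order estimates and treats the differentiable case. Section 5 contains the two theorems. Section 6 applies the first to two-stage investment problems, and Section 7 concludes.

## 2. Earlier work on derivatives of optimal value functions

Mills (1956) and Williams (1963) expressed the directional derivative of the value of a linear program as a max-min over the two optimal sets, when these are bounded. For a single coefficient, their formula determines the generalized gradient. For several coefficients, directional derivatives at a point need not determine it (see Example 5.2). Robinson (1977) showed that boundedness of both optimal sets characterizes stability under perturbation of all the data. Freund (1985) computed derivatives with respect to the matrix in the nondegenerate case. Gisbert, Cánovas, Parra and Toledo (2019) studied the Lipschitz modulus under perturbations of the right-hand side and the objective. Boveroux, Carvalho, Lodi and Louveaux (2026) proved that optimizing the value over one matrix parameter is NP-hard.

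For nonlinear programs, Gauvin and Dubeau (1982) and Rockafellar (1982) enclosed the generalized gradient in a set built from Lagrange multipliers. More recent upper estimates, also for limiting subdifferentials, are due to Bai and Ye (2022) and Guo, Ye and Zhang (2023). Bolte, Pauwels and Traoré (2026) showed that, for definable programs satisfying a constraint qualification, the gradients of the Lagrangian belong to a conservative field. They also gave an example in which such a gradient is not a Clarke subgradient.

The closest result is Theorem 5.1 of De Wolf and Smeers (2021), which asserts an equality. We know of no earlier exact formula for a general block, or for the nonconvex subdifferentials with respect to the matrix.

Our proofs use some classical ideas. Inequality (4) is the usual saddle point comparison behind the formula of Mills and Williams. The interpolation formula (1) comes from backward error analysis (Kahan, Parlett and Jiang, 1982). The construction of a matrix with prescribed solutions in Theorem 5.2 is in the spirit of Bohnenblust, Karlin and Shapley (1950) and Gale and Sherman (1950).

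## 3. Basic definitions and properties

Vectors carry the Euclidean norm, and matrices the Frobenius norm and inner product. We write $\rho(C)=\sup_{v\in C}\|v\|$, with the conventions $\rho(\emptyset)=0$ and $0\cdot\infty=0$.

**Definition 3.1.** If $f$ is Lipschitz near $a$, its *generalized gradient* $\partial f(a)$ is the convex hull of the limits of gradients $\nabla f(a_k)$ with $a_k\to a$.

We use the following facts (Clarke, 1990, Chapter 2; Rockafellar and Wets, 1998, Theorems 9.13 and 9.61).

- $G\in\partial f(a)$ if and only if, for every $E$,
$$\langle G,E\rangle\le f^\circ(a;E):=\limsup_{a'\to a,\ t\downarrow0}\frac{f(a'+tE)-f(a')}{t}.$$
- $0\in\partial f(a)$ at a local minimum or maximum.
- The generalized gradient of the restriction of $f$ to a subspace is contained in the orthogonal projection of $\partial f(a)$.
- The Lipschitz modulus of $f$ at $a$, that is, the infimum of its Lipschitz constants on neighborhoods of $a$, equals $\rho(\partial f(a))$.

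**Definition 3.2.** Let $f$ take values in $[-\infty,+\infty]$ and be finite at $a$. We call $G$ a *Fréchet subgradient* at $a$ if
$$f(a')\ge f(a)+\langle G,a'-a\rangle+o(\|a'-a\|),$$
and a *Fréchet supergradient* if the reverse inequality holds. Consider sequences $a_k\to a$ with $f(a_k)\to f(a)$. The limits of Fréchet subgradients, Fréchet supergradients and gradients at such points $a_k$ form the sets $\partial_Lf(a)$, $\partial^Lf(a)$ and $\partial_Bf(a)$, respectively.

**Definition 3.3.** The *near side* and the *far side* of a nonempty polyhedron $C$ are
$$C^-=\{v\in C: tv\notin C\text{ for }0\le t<1\},\qquad C^+=\{v\in C: tv\notin C\text{ for }t>1\}.$$

Neither set contains $0$, and $C^-$ is empty exactly when $0\in C$. If $C$ is bounded, then $\rho(C^+)=\rho(C)$.

**Proposition 3.1.** *Let $C=\{v:a_i^Tv\le\beta_i,\ i\in I\}$ with $I$ finite.*

*(a) A point of $C$ is near if and only if some constraint with $\beta_i<0$ is active there. It is far if and only if some constraint with $\beta_i>0$ is active there. In particular, $C^-$ and $C^+$ are finite unions of faces.*

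*(b) A near vertex $v$ is the unique maximizer over $C$ of a linear form $\nu$ with $\nu^Tv=-1$. The same holds for a far vertex, with $\nu^Tv=1$.*

**Proof.** By convexity, $v$ fails to be near exactly when $(1-\varepsilon)v\in C$ for small $\varepsilon>0$. This means that all active constraints have $\beta_i\ge0$. Far points are treated in the same way. For (b), take the active normal $a_i$ given by (a), add a small positive multiple of a form exposing $v$, and rescale. □

**Proposition 3.2.** *If $y\ne0$, $w\ne0$ and $w^Tq=p^Ty$, then the matrix*
$$\Delta=\frac{qy^T}{\|y\|^2}+\frac{wp^T}{\|w\|^2}-(w^Tq)\frac{wy^T}{\|w\|^2\|y\|^2}\tag{1}$$
*satisfies $\Delta y=q$ and $\Delta^Tw=p$.*

**Proof.** Multiply out. □

## 4. First-order behavior of the optimal value function

Fix $A\in\mathbb R^{m\times n}$, $P\in\mathbb R^{m\times r}$ and $Q\in\mathbb R^{s\times n}$. For $\Delta\in\mathbb R^{r\times s}$, put $A(\Delta)=A+P\Delta Q$ and consider the dual pair
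$$(P_\Delta)\quad z(\Delta)=\sup\{c^Tx:A(\Delta)x=b,\ x\ge0\},\qquad (D_\Delta)\quad\inf\{b^Tu:A(\Delta)^Tu\ge c\}.$$
If $P$ selects rows and $Q$ selects columns, then $\Delta$ perturbs a submatrix. Inequality constraints and free variables are covered by the usual reductions: a slack variable adds a zero column to $Q$, and a free variable adds an opposite column.

**Throughout, $z_0=z(0)$ is finite.** When $z(\Delta)$ is finite, let $X(\Delta)$ and $U(\Delta)$ be the primal and dual optimal sets, and put
$$Y(\Delta)=QX(\Delta),\qquad W(\Delta)=P^TU(\Delta).$$
We omit the argument when $\Delta=0$.

Written in standard form, $(D_\Delta)$ is a problem of the same type. Where values are finite, passing to it replaces $(z,\Delta,Y,W)$ by $(-z,-\Delta^T,W,Y)$. Every statement below thus has a *mirror* statement.

We shall work with the polyhedra
$$H=\{(y,q,\tau):\exists x\ge0,\ Qx=y,\ Ax+Pq=b,\ c^Tx\ge z_0+\tau\},$$
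$$H^*=\{(w,p,\sigma):\exists u,\ P^Tu=w,\ A^Tu+Q^Tp\ge c,\ b^Tu\le z_0+\sigma\}.$$
Fix a finite description
$$H=\{(y,q,\tau):a_i^Ty+f_i^Tq+\gamma_i\tau\le\beta_i,\ i\in I\}.\tag{2}$$
Then
$$z(\Delta)-z_0=\sup\{\tau:(y,\Delta y,\tau)\in H\text{ for some }y\},\tag{3}$$
and $Y(\Delta)$ consists of the $y$ attaining this supremum. In particular,
$$Y=\{y:a_i^Ty\le\beta_i,\ i\in I\},\qquad W=\{w:(w,0,0)\in H^*\}.$$
The sets $H$ and $H^*$ are closed. Hence, if $\Delta_k\to0$ and $z(\Delta_k)\to z_0$, limits of points of $Y(\Delta_k)$ lie in $Y$, and limits of points of $W(\Delta_k)$ lie in $W$.

**Proposition 4.1.** *If $(y,w)\in Y(\Delta)\times W(\Delta)$ and $(y',w')\in Y(\Delta')\times W(\Delta')$, then*
$$-w'^T(\Delta'-\Delta)y\ \le\ z(\Delta')-z(\Delta)\ \le\ -w^T(\Delta'-\Delta)y'.\tag{4}$$

**Proof.** Take $x\in X(\Delta)$ and $u'\in U(\Delta')$ with $Qx=y$ and $P^Tu'=w'$. Then
$$b^Tu'=u'^TA(\Delta)x=u'^TA(\Delta')x-w'^T(\Delta'-\Delta)y\ge c^Tx-w'^T(\Delta'-\Delta)y.$$
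Exchanging $\Delta$ and $\Delta'$ gives the other inequality. □

**Proposition 4.2.** *If $W$ is bounded, there is $L>0$ such that, for $\|\Delta\|\le1/(2L)$:*

*(a) every feasible $u$ of $(D_\Delta)$ satisfies $\|P^Tu\|\le2\rho(W)+2L(b^Tu-z_0)_+$;*

*(b) $z(\Delta)\ge z_0-2\rho(W)\|y\|\,\|\Delta\|$ for every $y\in Y$.*

**Proof.** By Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. Applied to $W$, this gives $L>0$ such that
$$\|w\|\le\rho(W)+L(\|p\|+\sigma_+)\qquad\text{for all }(w,p,\sigma)\in H^*.\tag{5}$$
Taking $w=P^Tu$, $p=\Delta^Tw$ and $\sigma=b^Tu-z_0$ proves (a).

Suppose that $(P_\Delta)$ is infeasible. Farkas' lemma gives $v$ with $A(\Delta)^Tv\ge0$ and $b^Tv<0$. Put $h=P^Tv$. For $w\in W$ and $\lambda>0$, we have $(w+\lambda h,\lambda\Delta^Th,0)\in H^*$. Letting $\lambda\to\infty$ in (5) gives $\|h\|\le\|h\|/2$, so $h=0$. Then $v$ certifies that $(P_0)$ is infeasible, a contradiction.

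Thus $z(\Delta)>-\infty$. If $z(\Delta)<z_0$, then (a) gives $\rho(W(\Delta))\le2\rho(W)$, and (b) follows from (4). Otherwise (b) is trivial. □

The next estimate needs no boundedness.

**Proposition 4.3.** *Let $w\in W\setminus\{0\}$, and let the matrix $E$ and the number $\kappa$ satisfy $-w^TEy\le\kappa$ for all $y\in Y$. There are matrices $E_t\to E$ as $t\downarrow0$, with $\ker E\subset\ker E_t$, such that $(D_{tE_t})$ has a feasible solution of value at most $z_0+t\kappa+o(t)$. In particular,*
$$z(tE_t)\le z_0+t\kappa+o(t).$$

**Proof.** Put $p=E^Tw$. The program $\max\{-p^TQx:Ax=b,\ c^Tx\ge z_0,\ x\ge0\}$ is feasible and has value at most $\kappa$. By duality, there are $v$ and $\mu\ge0$ with
$$A^Tv+Q^Tp\ge\mu c,\qquad b^Tv-\mu z_0\le\kappa.$$
Take $u\in U$ with $P^Tu=w$, and put $h=P^Tv$. For small $t>0$, define
$$u_t=\frac{u+tv}{1+t\mu},\qquad E_t=E-t\,\frac{(w+th)h^TE}{\|w+th\|^2}.$$
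Then $E_t\to E$, $\ker E\subset\ker E_t$ and $E_t^T(w+th)=p$. Therefore
$$(1+t\mu)A(tE_t)^Tu_t=A^Tu+t(A^Tv+Q^Tp)\ge(1+t\mu)c.$$
Finally, $b^Tu_t\le z_0+t\kappa/(1+t\mu)$. □

For the whole matrix, these estimates give a one-sided form of Freund's formula, together with its converse.

**Proposition 4.4.** *Let $P$ and $Q$ be identity matrices, and let $z_0\ne0$.*

*(a) The set of Fréchet subgradients of $z$ at $0$ is $\{-ux^T:x\in X\}$ if $U=\{u\}$, and is empty if $U$ is not a singleton.*

*(b) The set of Fréchet supergradients is $\{-ux^T:u\in U\}$ if $X=\{x\}$, and is empty if $X$ is not a singleton.*

*In particular, $z$ is differentiable at $0$ if and only if $X$ and $U$ are singletons.*

**Proof.** Let $G$ be a Fréchet subgradient and let $u\in U$. Since $b^Tu=z_0$, we have $u\ne0$. Proposition 4.3 gives $\langle G,E\rangle\le\sup_{x\in X}(-u^TEx)$ for every $E$. Hence $G$ lies in the polyhedron $\{-ux^T:x\in X\}$. It follows that $Gc=-z_0u$. As $u\in U$ was arbitrary, $U$ is a singleton.

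Conversely, let $U=\{u\}$, $x\in X$ and $\Delta_k\to0$. We must show that
$$z(\Delta_k)\ge z_0-u^T\Delta_kx+o(\|\Delta_k\|).$$
We may assume that $z(\Delta_k)\le z_0+\|u\|\|x\|\|\Delta_k\|$, since the other terms satisfy the inequality. By Proposition 4.2, $z(\Delta_k)\to z_0$ and the sets $U(\Delta_k)$ are uniformly bounded. Any choice $u_k\in U(\Delta_k)$ therefore converges to $u$, and (4) gives the inequality.

Part (b) follows in the same way from the mirror propositions and the identity $G^Tb=-z_0x$. □

## 5. Characterization of the generalized gradient

We first show that some products of optimal solutions must be discarded.

**Example 5.1.** Consider
$$\max\{x_2-2x_3:\ x_1\le2,\ \ -x_1\le-1,\ \ x_2-x_3\le0,\ \ x\ge0\}.$$
The primal optimal solutions are $te_1$ and the dual ones are $t'e_3$, with $t,t'\in[1,2]$. If $x_1$ receives the coefficient $a$ in the third constraint, the optimal value becomes $-2a$. Yet the products $-u_3x_1$ fill the interval $[-4,-1]$.

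Define
$$\Lambda=\max\{\rho(Y^-)\rho(W),\ \rho(Y)\rho(W^-)\}.$$
Let $K$ be the set
$$\{wy^T:(y,w)\in(Y^-\times W^+)\cup(Y^+\times W^-)\},$$
to which the zero matrix is added if $0\in Y$ or $0\in W$.

**Theorem 5.1.** *Let $P$ and $Q$ be arbitrary and let $z(0)$ be finite. Then $z$ is finite and Lipschitz near $0$ if and only if $\Lambda<\infty$. In that case, its Lipschitz modulus at $0$ is $\Lambda$, and*
$$\partial z(0)=-\operatorname{conv}K.\tag{6}$$

**Proof.**

**1.** *If $\Lambda<\infty$, then $z$ is Lipschitz near $0$.*

A solution $x\in X$ with $Qx=0$ is feasible for every $(P_\Delta)$. With the mirror remark, this gives
$$0\in Y\ \Rightarrow\ z\ge z_0,\qquad\qquad 0\in W\ \Rightarrow\ z\le z_0.\tag{7}$$
If $0\in Y\cap W$, or $W=\{0\}$, or $Y=\{0\}$, then $z$ is constant near $0$, by (7) and Proposition 4.2(b) or its mirror. In these cases $K=\{0\}$ and $\Lambda=0$, so the theorem holds. We exclude them from now on.

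Up to the mirror, $\Lambda<\infty$ leaves two cases:

- (i) $Y$ and $W$ are bounded;
- (ii) $0\in W$, $0\notin Y$, and $W$ and $Y^-$ are bounded.

In both cases $|z(\Delta)-z_0|=O(\|\Delta\|)$, by Proposition 4.2(b) together with its mirror or with (7). We claim that, for small $\Delta$, one can choose
$$y_\Delta\in Y(\Delta),\quad w_\Delta\in W(\Delta),\qquad\text{bounded independently of }\Delta.\tag{8}$$
Inequality (4) then shows that $z$ is Lipschitz near $0$.

Proposition 4.2(a) bounds $W(\Delta)$. In case (i), its mirror bounds $Y(\Delta)$.

In case (ii), put $\tau=z(\Delta)-z_0\le0$ and take $y\in Y(\Delta)$. Let $\lambda$ be the least nonnegative number with $\lambda(y,\Delta y,\tau)\in H$. Since $0\notin Y$, we have $0<\lambda\le1$. Now $\lambda\tau\ge\tau$, so (3) forces $\lambda\tau=\tau$. Thus $y_\Delta=\lambda y$ belongs to $Y(\Delta)$, and $(y_\Delta,\Delta y_\Delta,\tau)$ is a near point of $H$. By Proposition 3.1, a constraint of (2) with $\beta_i<0$ is active there.

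Suppose that $\|y_\Delta\|\to\infty$ along a sequence $\Delta\to0$. We may assume that $i$ is fixed and that $y_\Delta/\|y_\Delta\|\to d$. Dividing (2) by $\|y_\Delta\|$ shows that $d$ is a recession direction of $Y$ with $a_i^Td=0$.

Fix $\bar y\in Y$. For $t\ge0$, let $\lambda_t(\bar y+td)$ be the near point of $Y$ on the ray through $\bar y+td$. It satisfies $\lambda_ta_i^T\bar y\le\beta_i$, so $\lambda_t\ge\beta_i/(a_i^T\bar y)>0$. Hence $Y^-$ is unbounded, a contradiction. This proves (8).

**2.** *If $z$ is finite and Lipschitz near $0$, then $\Lambda<\infty$.*

Suppose that $0\notin Y$, and choose $g$ with $g^Ty\ge1$ on $Y$. For $w\in W\setminus\{0\}$, apply Proposition 4.3 with $E=wg^T/\|w\|$ and $\kappa=-\|w\|$. We obtain
$$z(tE_t)\le z_0-t\|w\|+o(t),\qquad\|E_t\|\to\|g\|.\tag{9}$$
Thus $\|w\|/\|g\|$ is at most the Lipschitz constant of $z$. With the mirror argument, we have shown that, at any matrix near which $z$ is finite and Lipschitz,
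$$0\notin Y\ \Rightarrow\ W\text{ is bounded},\qquad\qquad 0\notin W\ \Rightarrow\ Y\text{ is bounded}.\tag{10}$$

Now suppose that $\Lambda=\infty$, say $\rho(Y^-)\rho(W)=\infty$. Then $0\notin Y$ and $W\ne\{0\}$. By (10), $W$ is bounded, so $Y^-$ is unbounded. Some face $\{y\in Y:a_i^Ty=\beta_i\}$ with $\beta_i<0$ therefore has a recession direction $d\ne0$.

Use $g=a_i/\beta_i$ in (9), and put $\Delta=tE_t$ for a small $t>0$. Then $z$ is Lipschitz near $\Delta$, $z(\Delta)<z_0$, and $\Delta d=0$ because $Ed=0$. Since $(d,0,0)$ is a recession direction of $H$, the set $Y(\Delta)$ is unbounded. Moreover $0\notin W(\Delta)$, for otherwise $(D_0)$ would have a feasible solution of value $z(\Delta)<z_0$. This contradicts (10) at the matrix $A(\Delta)$.

**3.** *If $\Lambda<\infty$, then $\partial z(0)\subset-\operatorname{conv}K$.*

Each of the products $Y^-\times W^+$ and $Y^+\times W^-$ is closed by Proposition 3.1 and bounded because $\Lambda<\infty$. So $K$ is compact.

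The key observation concerns the sign of $\tau=z(\Delta)-z_0$. If $\tau>0$, then $(y_\Delta,\Delta y_\Delta,\tau)$ is a far point of $H$, since a larger multiple in $H$ would contradict (3). If $\tau<0$, it is a near point for the same reason. Hence a constraint of (2) is active at this point, with $\beta_i$ of the same sign as $\tau$. There are finitely many constraints, so we can pass to the limit and apply Proposition 3.1 to $Y$. With the mirror argument, we obtain:

(S) As $\Delta\to0$ with $z(\Delta)>z_0$, the limit points of $y_\Delta$ lie in $Y^+$ and those of $w_\Delta$ lie in $W^-$. As $\Delta\to0$ with $z(\Delta)<z_0$, they lie in $Y^-$ and $W^+$, respectively.

Let $G=\lim\nabla z(\Delta_k)$ with $\Delta_k\to0$. Suppose first that $G\ne0$, and take $E$ with $\langle G,E\rangle\ne0$. For large $k$, the function $t\mapsto z(\Delta_k+tE)-z_0$ has a nonzero derivative at $0$. It therefore has a constant nonzero sign for small $t>0$.

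Choose $t_k\downarrow0$ small enough that $\Delta_k'=\Delta_k+t_kE$ and $\Delta_k''=\Delta_k+2t_kE$ both give this sign, and that
$$\frac{z(\Delta_k'')-z(\Delta_k')}{t_k}\to\langle G,E\rangle.$$
By (4), this quotient is at most $-w_{\Delta_k'}^TEy_{\Delta_k''}$. Pass to a subsequence on which the sign is fixed and both vectors converge. Then (S) gives
$$\langle G,E\rangle\le\max_{M\in K}\langle-M,E\rangle.$$
This holds for a dense set of matrices $E$, hence for all of them. So $G\in-\operatorname{conv}K$.

It remains to consider $G=0$. If $0\in Y\cup W$, then $0\in K$. Otherwise, choose $g$ and $e$ with $g^Ty\ge2$ on $Y$ and $e^Tw\ge2$ on $W$. For small $\Delta$, we then have $g^Ty_\Delta\ge1$ and $e^Tw_\Delta\ge1$. By (4), $z(\Delta-teg^T)-z(\Delta)\ge t$ for small $\Delta$ and small $t>0$. Hence $G=0$ cannot occur.

**4.** *If $\Lambda<\infty$, then $-K\subset\partial z(0)$.*

If $0\in Y\cup W$, then $0$ is an extremum of $z$ by (7), so $0\in\partial z(0)$.

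Let $(y,w)$ belong to $Y^-\times W^+$ or to $Y^+\times W^-$. By Proposition 3.1(a), each of $y$ and $w$ lies in a bounded face contained in the relevant side. Since $wy^T$ is bilinear and $\partial z(0)$ is convex, we may assume that $y$ and $w$ are vertices.

One of them is near and the other is far. Proposition 3.1(b) therefore provides $p$ and $q$ such that:

- $y$ is the unique minimizer of $p^Ty'$ over $y'\in Y$;
- $w$ is the unique maximizer of $q^Tw'$ over $w'\in W$;
- $p^Ty=q^Tw$.

By Proposition 3.2, there is $\Delta$ with $\Delta y=q$ and $\Delta^Tw=p$.

Fix $E$, and let $\Delta_t$ be either $t\Delta$ or $t\Delta+t^2E$. By (4),
$$-w_{\Delta_t}^T\Delta_ty\le z(\Delta_t)-z_0\le-w^T\Delta_ty_{\Delta_t}.$$
Divide by $t$ and let $t\downarrow0$. Every limit point $(\hat y,\hat w)$ of $(y_{\Delta_t},w_{\Delta_t})$ lies in $Y\times W$ and satisfies $q^T\hat w\ge p^T\hat y$. On the other hand,
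$$q^T\hat w\le q^Tw=p^Ty\le p^T\hat y.$$
Equality holds throughout, so $(\hat y,\hat w)=(y,w)$. Using (4) once more,
$$z^\circ(0;E)\ge\limsup_{t\downarrow0}\frac{z(t\Delta+t^2E)-z(t\Delta)}{t^2}\ge\lim_{t\downarrow0}\big(-w_{t\Delta+t^2E}^TEy_{t\Delta}\big)=-w^TEy.$$
As $E$ is arbitrary, $-wy^T\in\partial z(0)$. This proves (6).

The Lipschitz modulus is then $\rho(K)$. This equals $\Lambda$, because $\|wy^T\|=\|w\|\|y\|$ and $\rho(C^+)=\rho(C)$ for bounded $C$. □

Let all nine coefficients of Example 5.1 vary. The near points are $e_1$ and $e_3$, and the far points are $2e_1$ and $2e_3$. Hence
$$\partial z(0)=\{-2e_3e_1^T\}.$$
The optimal value is differentiable although neither optimal solution is unique.

The condition $\Lambda<\infty$ is weaker than boundedness of $Y$ and $W$. In the same example, delete the constraint $x_1\le2$ and maximize $-x_3$. Then $Y=[1,\infty)e_1$ is unbounded and $W=[0,1]e_2$. Nevertheless $\Lambda=1$, and $\partial z(0)=[-1,0]\,e_2e_1^T$.

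We now recover the formula of De Wolf and Smeers.

**Corollary 5.1.** *If $\Lambda<\infty$ and the affine hull of $Y$ or of $W$ misses the origin, then*
$$\partial z(0)=\operatorname{conv}\{-wy^T:y\in Y,\ w\in W\}.\tag{11}$$

**Proof.** Suppose that $0\notin\operatorname{aff}Y$. Then $Y^-=Y^+=Y$, and $W$ is bounded. Every point of $W$ lies on a segment with endpoints in $W^-\cup W^+\cup(W\cap\{0\})$. Thus (6) reduces to (11). The other case is the mirror. □

For the whole standard form matrix, the hypothesis on the affine hull holds whenever $b\ne0$. If $b=0$ and $c\not\le0$, then $\Lambda<\infty$ forces the cone $X$ to be $\{0\}$, and (11) holds again. In the remaining case, $b=0$ and $c\le0$, the published statement needs an exception. For $A=(1,-1,0)$, $b=0$ and $c=(-1,-1,0)^T$, the optimal value is identically zero, while the right-hand side of (11) is a line.

Some sparse patterns can also be treated exactly. View a set $S\subset\{1,\dots,r\}\times\{1,\dots,s\}$ as a bipartite graph on $r+s$ nodes. Let $z_S$ be the restriction of $z$ to the matrices supported in $S$, and let $\pi_S$ be the projection onto these matrices.

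**Corollary 5.2.** *If $\Lambda<\infty$, then $\partial z_S(0)\subset-\operatorname{conv}\pi_S(K)$. Equality holds if $S$ is connected and no vertex of $Y$ or $W$ has a zero coordinate.*

**Proof.** The inclusion follows from (6) by restriction to a subspace. For equality, it suffices to carry out part 4 of the proof above with $\Delta$ and $E$ supported in $S$. In the unknowns $w_i\Delta_{ij}y_j$, $(i,j)\in S$, the equations $\Delta y=q$ and $\Delta^Tw=p$ prescribe the row sums $w_iq_i$ and the column sums $p_jy_j$. The two totals agree. Such a system is solvable on any connected bipartite graph. □

For an arbitrary pattern, no formula depending only on the optimal sets can exist.

**Example 5.2.** Add to Example 5.1 three free variables satisfying $v_1=1$, $v_2=\theta_2v_1$ and $v_3=\kappa v_2$, where $\kappa\in\{0,1\}$ is fixed. Replace the third constraint by
$$\theta_1x_1+x_2-x_3+\theta_3v_3\le0.$$
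At $\theta=0$, the primal and dual optimal sets do not depend on $\kappa$. The optimal value is
$$\min\{-\xi,-2\xi\},\qquad\text{where }\xi=\min\{\theta_1,2\theta_1\}+\kappa\theta_2\theta_3.$$
Its generalized gradient at $\theta=0$ is $\{(-2,0,0)\}$ for $\kappa=0$, and $[-4,-1]\times\{0\}\times\{0\}$ for $\kappa=1$.

We return to the whole matrix and describe what the convex hull in (11) conceals. For $(x,u)\in X\times U$, put
$$S(x)=\{j:x_j>0\},\qquad T(u)=\{j:(A^Tu)_j=c_j\}.$$
Complementary slackness says that $S(x)\subset T(u)$.

**Theorem 5.2.** *Let $P$ and $Q$ be identity matrices, and let $z(0)$ be finite and nonzero. With $(x,u)$ ranging over $X\times U$,*
$$\partial_Lz(0)=\{-ux^T:\ m\le|T(u)|\},$$
$$\partial^Lz(0)=\{-ux^T:\ |S(x)|\le m\},$$
$$\partial_Bz(0)=\{-ux^T:\ |S(x)|\le m\le|T(u)|\}.$$

**Proof.**

**1.** *Inclusions from left to right.* Let $\Delta_k\to0$, $z(\Delta_k)\to z_0$ and $G_k\to G$, where $G_k$ is a Fréchet subgradient or supergradient at $\Delta_k$. For large $k$, Proposition 4.4 applies at $A+\Delta_k$. It gives $G_k=-u_kx_k^T$ for an optimal pair $(x_k,u_k)$. Since
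$$u_k=-G_kc/z(\Delta_k),\qquad x_k=-G_k^Tb/z(\Delta_k),$$
these pairs converge to some $(x,u)\in X\times U$, and $G=-ux^T$.

If $G_k$ is a subgradient, then $u_k$ is the unique dual solution. It is thus a vertex, with at least $m$ active constraints. Hence $|T(u)|\ge m$.

If $G_k$ is a supergradient, then $x_k$ is the unique primal solution. It is thus a vertex, with at most $m$ positive components. Hence $|S(x)|\le m$. A gradient is both a subgradient and a supergradient.

**2.** *Inclusions from right to left.* Let $(x,u)\in X\times U$, and let $J$ be any set with $S(x)\subset J\subset T(u)$. Write $\mathbf 1_J$ for its indicator vector. For small $\varepsilon>0$, put
$$x_\varepsilon=x+\varepsilon\mathbf 1_J,\qquad z_\varepsilon=c^Tx_\varepsilon\ne0,\qquad u_\varepsilon=\frac{z_\varepsilon}{z_0}u,\qquad c_\varepsilon=A^Tu+\varepsilon\mathbf 1_{J^c}.$$
The vector $c_\varepsilon$ equals $c$ on $J$ and strictly exceeds $c$ outside $J$. Moreover, $b^Tu_\varepsilon=c_\varepsilon^Tx_\varepsilon=z_\varepsilon$.

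Consider the affine space
$$\mathcal A_\varepsilon=\{M:Mx_\varepsilon=b,\ M^Tu_\varepsilon=c_\varepsilon\}.$$
Apply Proposition 3.2 to $x_\varepsilon$ and $u_\varepsilon$, with $q=b-Ax_\varepsilon$ and $p=c_\varepsilon-A^Tu_\varepsilon$. Both $p$ and $q$ are $O(\varepsilon)$, so we obtain $M^0\in\mathcal A_\varepsilon$ with $M^0=A+O(\varepsilon)$.

We next make the columns indexed by $J$ have full rank. Since $z_\varepsilon\ne0$,
$$\mathbb R^J=\mathbb R(x_\varepsilon)_J\oplus c_J^\perp,\qquad\mathbb R^m=\mathbb Rb\oplus u_\varepsilon^\perp.$$
Define a linear map $M^1_J$ that sends $(x_\varepsilon)_J$ to $b$ and maps $c_J^\perp$ into $u_\varepsilon^\perp$ with maximal rank. It has rank $\min\{m,|J|\}$, and $(M^1_J)^Tu_\varepsilon=c_J$. Completing it with the other columns of $M^0$ gives $M^1\in\mathcal A_\varepsilon$.

Some maximal minor of the columns in $J$ is therefore a nonzero polynomial on the line through $M^0$ and $M^1$. So there is $M\in\mathcal A_\varepsilon$ with $\|M-M^0\|\le\varepsilon$ and $\operatorname{rank}M_J=\min\{m,|J|\}$.

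For the matrix $M$, the pair $(x_\varepsilon,u_\varepsilon)$ is optimal, with value $z_\varepsilon\to z_0$. By complementary slackness, every primal solution is supported in $J$, and every dual solution $u'$ satisfies $M_J^Tu'=c_J$. Hence the dual solution is unique if $|J|\ge m$, and the primal solution is unique if $|J|\le m$.

By Proposition 4.4, $-u_\varepsilon x_\varepsilon^T$ is a Fréchet subgradient at $M$ in the first case and a Fréchet supergradient in the second. It is the gradient if $|J|=m$. Now let $\varepsilon\downarrow0$, choosing $J=T(u)$ for the first formula, $J=S(x)$ for the second, and an intermediate set of size $m$ for the third. □

As a consequence, the formula of De Wolf and Smeers survives beyond the Lipschitz case. For a function $f$ that is lower semicontinuous near $a$, Clarke's generalized gradient is defined through the normal cone to the epigraph. It equals
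$$\operatorname{cl}\operatorname{conv}\big(\partial_Lf(a)+\partial^\infty f(a)\big).$$
Here $\partial^\infty f(a)$ consists of the limits of $\lambda_kG_k$, where $\lambda_k\downarrow0$ and the $G_k$ are Fréchet subgradients as in Definition 3.2 (Mordukhovich, 2006, Theorems 2.38 and 3.57).

**Corollary 5.3.** *Under the assumptions of Theorem 5.2, suppose that $U$ is bounded. Then, whether or not $X$ is bounded,*
$$\partial z(0)=\operatorname{cl}\operatorname{conv}\{-ux^T:x\in X,\ u\in U\}.$$

**Proof.** Near $0$, Proposition 4.2 shows that $z>-\infty$ and that dual solutions of value at most $z_0+1$ are uniformly bounded. Limits of such solutions are dual feasible, so $\min\{z,z_0+1\}$ is lower semicontinuous near $0$. Its epigraph coincides with that of $z$ near $(0,z_0)$, and the formula above applies.

Call the right-hand side of the statement $C$. Every vertex $u$ of $U$ has $|T(u)|\ge m$. Theorem 5.2 therefore gives $\operatorname{cl}\operatorname{conv}\partial_Lz(0)=C$.

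By Proposition 4.4, an element of $\partial^\infty z(0)$ is a limit of matrices $-\lambda_ku_kx_k^T$, with $(x_k,u_k)$ optimal at $\Delta_k$. Along a subsequence, $u_k\to u\in U$. Since $u\ne0$, the vectors $\lambda_kx_k$ converge to some $d\ge0$ with $Ad=0$ and $c^Td=0$. Thus $d$ is a recession direction of $X$, and $-ud^T$ is a recession direction of $C$. Adding $\partial^\infty z(0)$, which contains $0$, leaves $C$ unchanged. □

## 6. Practical application

In a two-stage investment problem, first-stage decisions may enter the matrix of the operating problem. A bundle method for the first stage then needs one element of the generalized gradient at each iteration. The natural candidate is $-wy^T$, computed from the optimal pair returned by the solver. In Example 5.1, two of the four pairs of optimal vertices give the slopes $-1$ and $-4$, whereas the only valid slope is $-2$.

When the decisions form a block and $\Lambda<\infty$, Theorem 5.1 repairs any such pair $(y,w)\in Y\times W$. If $y=0$ or $w=0$, the zero matrix is valid. Otherwise, solve the linear program
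$$\alpha=\min\{t\ge0:ty\in Y\}.$$
If $\alpha=0$, the zero matrix is again valid. If $\alpha>0$, then $W$ is bounded, and a second linear program gives
$$\delta=\max\{t:tw\in W\}.$$
Since $\alpha y\in Y^-$ and $\delta w\in W^+$, we obtain
$$-\alpha\delta\,wy^T\in\partial z(0).$$

Two special cases are common. Suppose first that the coefficients of one constraint vary, such as the assays in a blending constraint. If its multiplier ranges over $[w^-,w^+]$ with $w^->0$, and $Y$ is bounded and does not contain $0$, then
$$\partial z(0)=-\operatorname{conv}(w^+Y^-\cup w^-Y^+).$$

The second case is the linearized gas network model of De Wolf and Smeers (2021, Section 6). There, the fifth power of a pipe diameter multiplies a difference of squared pressures in one equation, so a single pipe gives a block with $r=s=1$. With our sign conventions, suppose that $Y=[y^-,y^+]$ and $W=[w^-,w^+]$ have positive endpoints. The generalized gradient is then the interval with endpoints $-w^+y^-$ and $-w^-y^+$. If neither $Y$ nor $W$ is a single point, it contains neither $-w^-y^-$ nor $-w^+y^+$.

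When several pipes vary together, the parameters form a diagonal pattern. For that case, Corollary 5.2 gives only an outer estimate.

## 7. Conclusions

For any block of coefficients of a linear program with finite value, the projected optimal sets decide whether the optimal value is locally Lipschitz. When it is, they determine its Lipschitz modulus and its generalized gradient, through the pairing of near and far sides. For the whole standard form matrix and a nonzero optimal value, the limiting gradients and subdifferentials are obtained by counting positive variables and active dual constraints.

Example 5.2 shows that arbitrary patterns of coefficients require more information than the optimal sets. We have not determined the nonconvex subdifferentials for a general block.
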